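\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathsf{E}}
\newcommand{\pr}{\mathsf{P}}
\newcommand{\SB}{\mathit{SB}}
\newcommand{\LossP}{\mathit{LossP}}

\title{\bf A Short Proof of the Balance and Selection Bias Theorems\\ for Efficient Covariate-Adaptive Randomization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quotation}
\noindent{\it Abstract:}
\citet{Z19} introduced covariate-adaptive designs whose coin becomes fair as the trial proceeds, and showed that they combine asymptotically maximal power with asymptotically minimal selection bias. The original proof controls the imbalance one moment at a time, through nested inductions. We give a short, self-contained proof of the two main theorems under their original hypotheses. It has three parts: (i) all the imbalance rates follow from one exponential drift inequality, used at different scales; (ii) the upper bound on the selection bias, with its original constant, follows from the arithmetic--geometric mean inequality and a telescoping sum; (iii) the lower bound follows from the addition formula for the cosine and needs no moment estimate. We also prove the power expansion on which the efficiency statement rests. For the scaled designs, the argument gives an exponential moment bound that is uniform in the sample size and in the scaling exponent.

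\vspace{6pt}
\noindent{\it Key words and phrases:}
Biased coin design, clinical trial, covariate imbalance, drift inequality, loss of power, selection bias.
\end{quotation}

\section{Introduction}

A comparison of two treatments is most informative when the arms of the trial have similar covariates. The minimization methods of \citet{Taves} and \citet{PS} pursue this aim by steering each patient toward the arm that reduces the marginal imbalances. \citet{HH} added the overall and within-stratum imbalances to the criterion, and \citet{HZ} studied the resulting designs as Markov chains.

Steering makes the assignments partly predictable. The biased coin of \citet{Efron} keeps the imbalance bounded in probability, but an observer keeps a fixed advantage in guessing it. Under the adaptive coin of \citet{Wei} the advantage vanishes, but the imbalance has order $\sqrt n$. \citet{Z19} showed that both defects can be removed at once. The main results of that paper are its Theorems 4 and 5. The first gives general conditions for imbalance $o(\sqrt n)$ together with a vanishing advantage. The second concerns a coin driven by the imbalance divided by $n^\gamma$. It shows that the imbalance is $O(n^{\gamma/2})$ in every $L_r$ and that the advantage has exact order $n^{-\gamma/2}$.

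The difficulty is that the restoring force of the coin saturates, so the recursion for a polynomial moment does not close. \citet{Z19} examines the last time at which a bound on the expected drift is nonnegative, and brings in a higher moment by H\"older's inequality. An induction on the order of the moment is then run inside a second iteration, which lowers the growth exponent step by step. One more induction makes the lower bound on the selection bias uniform in $\gamma$. Later work has widened the class of covariates, again through polynomial moments. For $0<\gamma<1$ and an allocation function twice differentiable at zero, \citet[Theorem 2.1]{Z26} bounds the $L_r$ norm of the imbalance in terms of an auxiliary moment order $r_0$; the rate $n^{\gamma/2}$ results when $r_0$ is large. \citet{TZ} obtain second-moment bounds of a similar form in growing dimension.

In this paper we prove both main theorems without any recursion between moments. If $M_n$ is the squared imbalance and $L$ is the scale we want to establish, we follow the single quantity
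\[
\exp\sqrt{1+M_n/L^2}.
\]
A one-step calculation bounds its expectation by an absolute constant. Taking $L$ to be a small multiple of $\sqrt n$ gives the first theorem, a large multiple of $n^{\gamma/2}$ gives the second, and a constant covers the classical designs. The two bounds on the selection bias then come from two telescoping sums.

Several ingredients are borrowed. The representation of the imbalance as a signed sum of vectors is that of \citet{Ma}, and the identity \eqref{drift} for the drift of $M_n$ appears in \citet{Z19} and \citet{HZ}. Exponential drift arguments go back at least to \citet{Hajek}, and \citet{TH} use one for an adaptive design with a coin of fixed bias. When the bias is of order $1/L$, the usual form of the argument has a prefactor polynomial in $L$ \citep[see, e.g.,][Lemma 3.2]{DFGR}, which would cost a logarithm here. Smoothing the norm at the scale $L$ removes that prefactor. Smoothed potentials of this kind are familiar from the analysis of Langevin algorithms \citep{DM}. Our contribution is to reduce all the imbalance bounds to one such inequality, and to give direct arguments for the selection bias and the power.

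Section \ref{s:power} states the power expansion, and Section \ref{s:sb} states a lower bound on the selection bias of an arbitrary design. Section \ref{s:family} describes the designs and states the main theorems. All proofs are in the Supplementary Material at the end of the paper, and they use no result from the papers cited above.

\section{The power of the test under covariate-adaptive designs}\label{s:power}

Put $T_k=1$ or $0$ according as patient $k$ receives treatment 1 or 2, and let $\xi_k=2T_k-1$. The covariate vectors $\bm X_k=(X_{k,1},\dots,X_{k,I})^T$ are i.i.d. For the statements about power only, assume that their components are independent, with mean zero and variances $\sigma_{x,i}^2\in(0,\infty)$, and that the responses are
\[
Y_k=\mu_1T_k+\mu_2(1-T_k)+\bm\beta^T\bm X_k+\varepsilon_k .
\]
The errors are i.i.d.\ $N(0,\sigma^2)$ and independent of the covariates and assignments. Write
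\[
D_n=\sum_{k=1}^n\xi_k,\qquad D_n^{x_i}=\sum_{k=1}^n\xi_kX_{k,i},\qquad
\bm d_n=(D_n,D_n^{x_1},\dots,D_n^{x_I})^T .
\]

Let $\mu=\mu_1-\mu_2$, and consider the least squares $t$-test of $\mu=0$ against $\mu>0$ at level $\alpha\in(0,1)$. Let $\bm Z$ be the matrix with rows $(1,\bm X_k^T)$, $k\le n$. The model is a regression on $\bm Z$ and on the vector $(\xi_1,\dots,\xi_n)^T$, whose coefficient is $\mu/2$. The squared distance from this vector to the column space of $\bm Z$ is
\begin{equation}\label{ell}
\ell_n^2=n-\bm d_n^T(\bm Z^T\bm Z)^{-1}\bm d_n ;
\end{equation}
the subtracted term is the usual loss of a design \citep[see][]{Atk}. Given the design, the estimator of $\mu/2$ has variance $\sigma^2/\ell_n^2$. The test statistic is therefore noncentral $t$, with $\nu=n-I-2$ degrees of freedom and noncentrality $\mu\ell_n/(2\sigma)$.

Let $F(\delta)$ be the probability of accepting when the noncentrality is $\delta$. The relative loss of power compares perfect balance with the realized design:
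\[
\LossP_n=\frac{F(\delta_0)}{F(\delta_1)},\qquad
\delta_0=\frac{\mu\sqrt n}{2\sigma},\quad \delta_1=\frac{\mu\ell_n}{2\sigma}.
\]

\begin{theorem}[{\citealp[Theorem 1]{Z19}}]\label{th:power}
Fix $\mu>0$ and put $V_n=n^{-1}\{D_n^2+\sum_i(D_n^{x_i})^2/\sigma_{x,i}^2\}$. If $\bm d_n/n\to0$ in probability, or almost surely, then in the same sense
\[
\LossP_n=\exp\Big\{-\frac{\mu^2}{8\sigma^2}V_n\big(1+o(1)\big)\Big\}.
\]
\end{theorem}

Thus a design with $\bm d_n=o_P(\sqrt n)$ is efficient, in that $\LossP_n\to1$ in probability.

\section{Selection bias}\label{s:sb}

Let $p_k$ be the probability that $T_k=1$, given the earlier assignments and the covariates of the first $k$ patients. Write $b_k=2p_{k+1}-1$ for the bias of the coin tossed after $k$ assignments. The selection bias is the expected proportion of correct guesses made by an observer who always names the likelier arm:
\begin{equation}\label{sb}
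\SB_n=\frac1n\sum_{k=1}^n\E\big[p_k\vee(1-p_k)\big]=\frac12+\frac1{2n}\sum_{k=0}^{n-1}\E|b_k| .
\end{equation}
The following inequality says that a design which keeps $|D_k|$ well below $1/\theta$ for a long time gives the observer an advantage of order at least $\theta$.

\begin{proposition}\label{pr:cos}
For every sequential design, every $n\ge1$ and every $0<\theta\le1$,
\begin{equation}\label{cos}
\SB_n-\frac12\ \ge\ \frac\theta6-\frac1{n\theta}-\frac{\theta}{2n}\sum_{k=0}^{n-1}\E\big[(\theta|D_k|)\wedge1\big].
\end{equation}
\end{proposition}

In particular, taking $\theta$ small shows that $\liminf_n\SB_n>1/2$ whenever $D_n$ is bounded in probability.

\section{Zhang's family of covariate-adaptive randomization methods}\label{s:family}

\subsection{The randomization procedure}

For the purpose of randomization, covariate $i$ is reduced to finitely many levels. Patient $k$ then belongs to a stratum $\bm\tau_k$, with possible values $\bm t=(t_1,\dots,t_I)$. The strata are identically distributed, each is independent of the history before it, and $p(\bm t)=\pr(\bm\tau_k=\bm t)>0$ for all $\bm t$.

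Let $D_n(\bm t)$ be the sum of $\xi_k$ over the patients $k\le n$ in stratum $\bm t$, and let $\bm D_n$ be the array of these sums. Let $D_n(i;t_i)$ be the corresponding sum over patients whose $i$th covariate is at level $t_i$. Fix nonnegative weights with $w_o+\sum_iw_{m,i}+w_s=1$, and define
\begin{align*}
M_n&=w_oD_n^2+\sum_i\sum_{t_i}w_{m,i}D_n(i;t_i)^2+w_s\sum_{\bm t}D_n(\bm t)^2,\\
\Lambda_n(\bm t)&=w_oD_n+\sum_iw_{m,i}D_n(i;t_i)+w_sD_n(\bm t).
\end{align*}
Giving patient $n$ treatment 1 rather than treatment 2 changes $M_n$ by $4\Lambda_{n-1}(\bm\tau_n)$. The design uses
\[
p_n=g_n\big(4\Lambda_{n-1}(\bm\tau_n)\big),
\]
where the allocation functions $g_n$ take values in $[0,1]$ and $g_1\equiv1/2$.

\subsection{The choice of the allocation function}

The general conditions on the allocation functions are
\begin{align}
&g_n(x)\le\tfrac12\le g_n(-x)&&\text{for all }x\ge0,\label{C1}\\
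&\frac{|g_n(x_n)-1/2|}{|x_n|/n}\to\infty&&\text{for every sequence with }0<|x_n|/n\to0,\label{C2}\\
&g_n(x_n)\to\tfrac12&&\text{for every sequence with }x_n/n\to0.\label{C3}
\end{align}
The scaled designs are given by
\begin{equation}\label{scaled}
g_n(x)=g\Big(\frac{x}{(n-1)^\gamma}\Big),\qquad n\ge2,\quad 0<\gamma\le1,
\end{equation}
where $g:\mathbb R\to[0,1]$ is non-increasing, $g(0)=1/2$ and $g'(0)<0$. Neither symmetry nor continuity away from zero is assumed.

\subsection{Theoretical properties}

Call the following imbalances \emph{controlled}:
\begin{itemize}
\item[(i)] every $D_n(\bm t)$, if $w_s>0$;
\item[(ii)] every $D_n(i;t_i)$ for which $w_s+w_{m,i}>0$;
\item[(iii)] $D_n$, whatever the weights.
\end{itemize}
The two main theorems are as follows.

\begin{theorem}[{\citealp[Theorem 4]{Z19}}]\label{th:general}
Under \eqref{C1} and \eqref{C2}, $\E(M_n/n)^r\to0$ for all $r>0$, and each controlled imbalance is $o(\sqrt n)$ in every $L_r$. If \eqref{C3} also holds, then $\SB_n\to1/2$ and $\bm D_n=o(n)$ in every $L_r$.
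\end{theorem}

\begin{theorem}[{\citealp[Theorem 5]{Z19}}]\label{th:scaled}
For the design \eqref{scaled} the following hold, with constants $K,c_0>0$ that depend only on $g$, the weights and the stratum probabilities, and not on $\gamma$.
\begin{itemize}
\item[\rm(a)] For all $n\ge1$,
\begin{equation}\label{expmoment}
\E\exp\Big\{\frac{\sqrt{M_n}}{Kn^{\gamma/2}}\Big\}\le11 .
\end{equation}
Consequently $M_n=O(n^\gamma)$ in every $L_r$, and $M_n=o(n^{\gamma+\eta})$ a.s.\ for every $\eta>0$.
\item[\rm(b)] Each controlled imbalance is $O(n^{\gamma/2})$ in every $L_r$, and $o(n^{\gamma/2+\eta})$ a.s.\ for every $\eta>0$. For any weights, $\bm D_n=o(n)$ a.s.\ and in every $L_r$.
\item[\rm(c)] Suppose that the covariates of Section \ref{s:power} are the discrete covariates used in the randomization, and that $w_s+w_{m,i}>0$ for all $i$. Then $\LossP_n=1+O_P(n^{\gamma-1})$.
\item[\rm(d)] $\SB_n=\frac12+a_nn^{-\gamma/2}$, where
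\[
c_0<\liminf_{n\to\infty}a_n\le\limsup_{n\to\infty}a_n\le\frac{2\sqrt{|g'(0)|}}{2-\gamma}.
\]
\end{itemize}
\end{theorem}

The bound \eqref{expmoment} is an addition to the original statement. The same method applies to coins whose bias does not vanish, including those of Pocock and Simon and of Taves.

\begin{corollary}\label{co:fixed}
Assume \eqref{C1}, and suppose there are $x_0,\rho>0$ such that $|g_n(x)-1/2|\ge\rho$ for all $|x|\ge x_0$ and $n\ge2$. Then $\sup_n\E\exp(\sqrt{M_n}/L)\le11$ for some constant $L$. Hence $M_n=O(1)$ in every $L_r$, $M_n=O(\log^2n)$ a.s., and $\liminf_n\SB_n>1/2$.
\end{corollary}

Corollary 3 of \citet{Z19} gives $M_n=O(n^\eta)$ under these hypotheses. For a fixed allocation function with values in $(0,1)$, bounded moments are due to \citet{HZ}. With the present criterion, Taves's method is the inner product rule of \citet{ANSV}, who remark that its imbalance is bounded when the vectors have finite support.

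\section{Concluding remarks}

The imbalance bounds use three features of the design: the steps have unit length, the coin never favors the larger imbalance, and the next step has a fixed chance of being correlated with the current imbalance. The Markov property plays no part. The bounds on the selection bias use even less about the size of the imbalance. The upper bound needs only that the argument of $g$ tends to zero in probability, and the lower bound needs no such estimate. In particular, Wei's case $\gamma=1$ requires no separate treatment.

Boundedness of the steps is used in Lemma \ref{le:main}. Our argument therefore does not replace those of \citet{Z26} and \citet{TZ} for unbounded features with finitely many moments.

\newpage
\begin{center}{\Large\bf Supplementary Material}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

Section \ref{S:power} proves the power expansion, which is needed later only for Theorem \ref{th:scaled}(c). Section \ref{S:balance} treats the imbalance and Section \ref{S:sb} the selection bias.

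\section{Deriving the power expansion}\label{S:power}

\begin{proof}[\bf Proof of Theorem \ref{th:power}]
By the strong law, $\bm Z^T\bm Z/n\to\mathrm{diag}(1,\sigma_{x,1}^2,\dots,\sigma_{x,I}^2)$. So \eqref{ell} gives $n-\ell_n^2=V_n(1+o(1))$ a.s. By hypothesis this is $o(n)$, and hence the test is well defined with probability tending to one, or eventually a.s. It suffices to prove that
\begin{equation}\label{logder}
(\log F)'(\delta)=-\delta+O(1)\qquad\text{uniformly for }0\le\delta\le\delta_0,\text{ as }n\to\infty.
\end{equation}
Indeed, integrating over $[\delta_1,\delta_0]$ and using $\delta_0-\delta_1\le(\delta_0^2-\delta_1^2)/\delta_0$ then gives
\[
\log\LossP_n=-\frac{\mu^2}{8\sigma^2}(n-\ell_n^2)\big(1+O(n^{-1/2})\big).
\]

Let $q$ be the critical value of the test, which stays bounded, and let $U=\sqrt{\chi^2_\nu/\nu}$. With $\Phi$ and $\varphi$ the standard normal distribution function and density, put $f(u)=\Phi(qu-\delta)$. Then $F(\delta)=\E f(U)$ and $F'(\delta)=-\E\varphi(qU-\delta)$. We have
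\begin{equation}\label{mills}
x^-\le\varphi(x)/\Phi(x)\le x^-+1,\qquad x^-=\max(-x,0).
\end{equation}
This is clear for $x\ge0$. For $x=-y<0$ it is the Mills ratio bound $\varphi(y)/(1+y)\le\Phi(-y)\le\varphi(y)/y$, which follows by comparing derivatives. Since $|(qu-\delta)^--\delta|\le|q|u$ for $u\ge0$, we obtain
\[
|(\log F)'(\delta)+\delta|\le1+|q|\bar u,\qquad \bar u=\E[Uf(U)]/\E f(U).
\]
For $u\ge0$ we have $f'(u)\le|q|(1+\delta)f(u)$, by \eqref{mills} if $q\ge0$ and trivially if $q<0$. The density of $U$ is proportional to $u^{\nu-1}e^{-\nu u^2/2}$, so integration by parts gives
\[
\nu\,\E[(U^2-1)f(U)]=\E[Uf'(U)]\le|q|(1+\delta)\,\E[Uf(U)].
\]
By the Cauchy--Schwarz inequality, $\bar u^2\le1+|q|(1+\delta)\bar u/\nu$. As $\delta_0/\nu\to0$, $\bar u$ is uniformly bounded, and \eqref{logder} follows.
\end{proof}

\section{Deriving the balance properties of the procedures}\label{S:balance}

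Let $\bm v(\bm t)$ have one coordinate for the whole trial, one for each margin and one for each stratum. Its entries are $\sqrt{w_o}$ in the first coordinate, $\sqrt{w_{m,i}}$ at each margin $(i;t_i)$ of $\bm t$, $\sqrt{w_s}$ at $\bm t$, and zero elsewhere. It is a unit vector, and
\[
\bm S_n=\sum_{k=1}^n\xi_k\bm v(\bm\tau_k)\quad\text{satisfies}\quad
M_n=\|\bm S_n\|^2,\qquad \Lambda_n(\bm t)=\langle\bm S_n,\bm v(\bm t)\rangle .
\]
An imbalance with weight $w>0$ is at most $\|\bm S_n\|/\sqrt w$ in absolute value, and each controlled imbalance is a sum of imbalances with positive weight. Hence, for a constant $C$,
\begin{equation}\label{controlled}
\text{every controlled imbalance is at most }C\|\bm S_n\|\text{ in absolute value.}
\end{equation}

Let $\E_k$ denote expectation given $\mathcal F_k=\sigma(\bm\tau_j,T_j:j\le k)$. Put $\Lambda_k=\Lambda_k(\bm\tau_{k+1})$, so that $b_k=2g_{k+1}(4\Lambda_k)-1$. All our designs satisfy \eqref{C1}, which makes $\Lambda_kb_k\le0$. Since $M_{k+1}-M_k=1+2\xi_{k+1}\Lambda_k$,
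\begin{equation}\label{drift}
\E_kM_{k+1}-M_k=1-2A_k,\qquad A_k=\E_k|\Lambda_kb_k| .
\end{equation}

To bound $A_k$ from below we keep a single stratum. Let $\lambda_k$ be a value of largest modulus among the $\Lambda_k(\bm t)$, and let $B_k=|2g_{k+1}(4\lambda_k)-1|$. The map $\bm s\mapsto\max_{\bm t}|\langle\bm s,\bm v(\bm t)\rangle|$ is a norm on the span of the $\bm v(\bm t)$, a finite-dimensional space that contains $\bm S_k$. So there is a constant $0<\kappa\le\min_{\bm t}p(\bm t)$ with $\kappa\|\bm S_k\|\le|\lambda_k|\le\|\bm S_k\|$. Given $\mathcal F_k$, the event $\Lambda_k=\lambda_k$ has probability at least $\kappa$, and therefore
\begin{equation}\label{one}
\E_k|b_k|\ge\kappa B_k,\qquad A_k\ge\kappa^2\|\bm S_k\|B_k .
\end{equation}

\begin{lemma}\label{le:main}
Assume \eqref{C1}. For $L\ge1$, let $G_n(L)$ be the event that $A_k\ge4\|\bm S_k\|/L$ at every time $k<n$ at which $\|\bm S_k\|\ge L$. Then, for all $n\ge1$,
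\[
{\rm(a)}\quad \E e^{\|\bm S_n\|/\sqrt n}\le e^{5/2},\qquad\qquad
{\rm(b)}\quad \E\big[e^{\|\bm S_n\|/L};\,G_n(L)\big]\le11 .
\]
\end{lemma}

\begin{proof}[\bf Proof]
Put $R_k=\sqrt{L^2+M_k}$ and $W_k=e^{R_k/L}\ge e^{\|\bm S_k\|/L}$. As $R_k$ is the length of the vector $(L,\bm S_k)$, we have $|R_{k+1}-R_k|\le1$. By concavity of the square root, $R_{k+1}-R_k\le(M_{k+1}-M_k)/(2R_k)$. Using $e^x\le1+x+x^2$ for $|x|\le1$, then \eqref{drift} and $R_k\ge L$, we get
\begin{equation}\label{step}
\E_kW_{k+1}\le W_k\Big(1+\frac{1-2A_k}{2LR_k}+\frac1{L^2}\Big)
\le W_k\Big(1+\frac{3}{2L^2}-\frac{A_k}{LR_k}\Big).
\end{equation}
For (a), take $L=\sqrt n$, drop the last term and iterate from $W_0=e$.

For (b), write $G_k=G_k(L)$ and suppose that $G_{k+1}$ occurs. If $\|\bm S_k\|\ge L$, then $R_k\le\sqrt2\,\|\bm S_k\|$, so $A_k/(LR_k)\ge2\sqrt2/L^2>5/(2L^2)$. If $\|\bm S_k\|<L$, then $\frac52W_k\le\frac52e^{\sqrt2}<11$. In both cases \eqref{step} gives
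\[
\E_kW_{k+1}\le(1-L^{-2})W_k+11L^{-2}.
\]
Since $G_{k+1}\in\mathcal F_k$ and $G_{k+1}\subset G_k$, the bound $\E[W_k;G_k]\le11$ passes from $k$ to $k+1$. It holds at $k=0$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th:general}]
By Lemma \ref{le:main}(a), Markov's inequality and the Borel--Cantelli lemma, $\|\bm S_k\|=O(\sqrt k\log k)=o(k)$ a.s. On such a path, apply \eqref{C2} with $x_{k+1}=4\lambda_k$, replacing any zero term by $1$. By \eqref{one}, $kA_k/M_k\to\infty$ along the times with $M_k>0$. Thus, for fixed $\eta>0$, there is an a.s.\ finite $k_0$ such that
\[
A_k\ge\frac{4M_k}{\eta^2k}\qquad\text{for all }k\ge k_0 .
\]
Take $L=\eta\sqrt n$, and suppose $L\ge k_0$. If $k<n$ and $\|\bm S_k\|\ge L$, then $k\ge L$ because the steps have unit length, so $A_k\ge4M_k/L^2\ge4\|\bm S_k\|/L$. Hence $\pr(G_n(L))\to1$. Use Lemma \ref{le:main}(b) on this event, and Lemma \ref{le:main}(a) with the Cauchy--Schwarz inequality on its complement. For large $n$ this gives
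\[
\E(M_n/n)^r\le C_r\eta^{2r}+C_r\,\pr\big(G_n(L)^c\big)^{1/2},
\]
where $C_r$ depends only on $r$. Let $n\to\infty$ and then $\eta\to0$. The claim about controlled imbalances follows from \eqref{controlled}.

Under \eqref{C3}, $b_k\to0$ a.s., because $|\Lambda_k|\le\|\bm S_k\|=o(k)$. Then $\SB_n\to1/2$ by \eqref{sb} and bounded convergence. Finally, $D_n(\bm t)-\sum_{k<n}b_k1\{\bm\tau_{k+1}=\bm t\}$ is a martingale with bounded increments, and so is $o(n)$ a.s. Since $|D_n(\bm t)|\le n$, it follows that
\begin{equation}\label{lln}
b_k\to0\text{ a.s.}\quad\Longrightarrow\quad \bm D_n=o(n)\text{ a.s.\ and in every }L_r ,
\end{equation}
which proves the last claim.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th:scaled}(a)--(c)]
As $g$ is monotone and $g'(0)<0$, there is $c\in(0,1]$ such that $|2g(4x)-1|\ge c(|x|\wedge1)$ for all $x$. Hence
\begin{equation}\label{force}
B_k\ge c\kappa\Big(\frac{\|\bm S_k\|}{n^\gamma}\wedge1\Big),\qquad 0\le k<n .
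\end{equation}
Take $K=4/(c\kappa^3)$ and $L=Kn^{\gamma/2}$. If $k<n$ and $\|\bm S_k\|\ge L$, the minimum in \eqref{force} is at least $n^{-\gamma/2}$, and \eqref{one} gives
\[
A_k\ge c\kappa^3n^{-\gamma/2}\|\bm S_k\|=4\|\bm S_k\|/L .
\]
So $G_n(L)$ always occurs, and Lemma \ref{le:main}(b) is exactly \eqref{expmoment}. This bounds every moment of $M_n/n^\gamma$. By the Borel--Cantelli lemma it also gives $\|\bm S_n\|=O(n^{\gamma/2}\log n)$ a.s., which proves (a).

In particular $\Lambda_k/k^\gamma\to0$ a.s., so $b_k\to0$ a.s. Part (b) now follows from \eqref{controlled} and \eqref{lln}.

In (c), each $D_n^{x_i}$ is a fixed linear combination of the controlled imbalances $D_n(i;t_i)$. Thus $\bm d_n=O_P(n^{\gamma/2})$ and $V_n=O_P(n^{\gamma-1})$, and Theorem \ref{th:power} applies.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{co:fixed}]
Take $L=\max\{1,\,x_0/\kappa,\,2/(\kappa^2\rho)\}$. If $\|\bm S_k\|\ge L$, then $B_k\ge2\rho$, and \eqref{one} gives $A_k\ge4\|\bm S_k\|/L$. So $G_n(L)$ always occurs, and Lemma \ref{le:main}(b) gives the exponential bound. The rates for $M_n$ follow as before. The last claim follows from \eqref{controlled} and Proposition \ref{pr:cos}.
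\end{proof}

\section{Deriving the bounds on the selection bias}\label{S:sb}

\begin{proof}[\bf Proof of Proposition \ref{pr:cos}]
Put $y_k=\E[1-\cos(\theta D_k)]$. Since $D_{k+1}=D_k+\xi_{k+1}$, and the sign $\xi_{k+1}$ has conditional mean $b_k$, the addition formula gives
\[
y_{k+1}-y_k=(1-\cos\theta)(1-y_k)+\sin\theta\;\E[b_k\sin(\theta D_k)] .
\]
Now $\theta^2/3\le1-\cos\theta\le\theta^2/2$ and $0\le y_k\le2\,\E[(\theta|D_k|)\wedge1]$. Therefore
\[
y_{k+1}-y_k\ge\frac{\theta^2}3-\theta^2\,\E\big[(\theta|D_k|)\wedge1\big]-\theta\,\E|b_k| .
\]
The left sides for $0\le k<n$ add up to $y_n\le2$. Divide the sum by $2n\theta$ and use \eqref{sb}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th:scaled}(d)]
\emph{Lower bound.} Take $\theta=3n^{-\gamma/2}$, with $n$ so large that $\theta\le1$. By \eqref{controlled}, \eqref{force} and \eqref{one}, for $k<n$,
\[
\theta\big((\theta|D_k|)\wedge1\big)\le9\Big(\frac{|D_k|}{n^\gamma}\wedge1\Big)\le C_1\E_k|b_k| ,
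\]
where $C_1$ depends on neither $n$ nor $\gamma$. So the last term subtracted in \eqref{cos} is at most $C_1(\SB_n-\frac12)$. Also $1/(n\theta)\le\theta/9$, because $\gamma\le1$. Hence
\[
(1+C_1)\Big(\SB_n-\frac12\Big)\ge\frac\theta6-\frac\theta9=\frac{n^{-\gamma/2}}6 ,
\]
and we may take $c_0=1/\{7(1+C_1)\}$.

\emph{Upper bound.} Put $\omega=|g'(0)|$ and write $|2g(4x)-1|=8\omega|x|h(x)$, with $h(0)=1$. The function $h$ is bounded, and it is continuous at zero. As $\Lambda_k/k^\gamma\to0$ a.s., the variables $h_k=h(\Lambda_k/k^\gamma)$ satisfy $\E h_k\to1$. For $k\ge1$ we have $k^\gamma b_k^2=8\omega h_k|\Lambda_kb_k|$, so the arithmetic--geometric mean inequality gives
\[
k^{\gamma/2}|b_k|\le\sqrt\omega\,\big(h_k+2|\Lambda_kb_k|\big).
\]
Taking expectations and using \eqref{drift},
\[
\E|b_k|\le\sqrt\omega\,k^{-\gamma/2}\big(2+o(1)+\E M_k-\E M_{k+1}\big).
\]
The weights $k^{-\gamma/2}$ decrease and $M_k\ge0$, so by telescoping
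\[
\sum_{k=1}^{n-1}k^{-\gamma/2}(\E M_k-\E M_{k+1})\le\E M_1=1 .
\]
Since $b_0=0$, \eqref{sb} now yields
\[
\SB_n-\frac12\le\frac{\sqrt\omega+o(1)}{n}\sum_{k=1}^{n-1}k^{-\gamma/2}
=\Big(\frac{2\sqrt\omega}{2-\gamma}+o(1)\Big)n^{-\gamma/2}.\qedhere
\]
\end{proof}

\end{document}
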